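# Efficient Treatment Regimen Estimation with Binary Outcomes: The Stratum-Size Threshold for the Probit Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** In precision medicine, an optimal treatment regime is determined by its blip parameters. With binary outcomes, balancing weights protect these parameters only approximately against a misspecified treatment-free model. For the probit link, we determine when that model can be dropped at no first-order cost. Patients fall into $k$ strata, each with an arbitrary bounded treatment-free value and of order $m$ patients per treatment. The blip is bounded and linear in a fixed number of stratum-level tailoring variables. It is at least $\delta\ge0$ in absolute value in all but a vanishing fraction of strata. The critical stratum size is

$$m^*=\max\Big\{\sqrt{\log k/\log\log k},\ \min(\delta^{-2},\log k)\Big\}.$$

If $m/m^*\to\infty$, an estimator that uses neither a treatment-free model nor a treatment model is uniformly asymptotically normal and attains the Cramér–Rao bound. If $m/m^*\to0$, no estimator is uniformly root-$n$ consistent, even in a randomized trial. The main tool is a new balancing property: for a fixed nonzero blip, the bias of the estimating function can be reduced to $\exp(-cm^2\log m)$ without changing its first-order variance. The results are asymptotic, and the constants are not explicit.

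## 1 Introduction

*Precision medicine* seeks to match treatments to individual patients. A *dynamic treatment regime* (DTR) does so through decision rules, and the optimal rule at each stage is the sign of a *blip function* (Robins, 2004). The rest of the outcome regression, the *treatment-free function*, is a nuisance. For continuous outcomes, dynamic weighted ordinary least squares (Wallace and Moodie, 2015) stays consistent when this function is misspecified, provided that the treatment model is correct.

Binary outcomes are harder, because randomization alone does not protect a blip defined through a logit or probit link (see Robins and Rotnitzky, 2004). Jiang, Wallace and Thompson (2022) proposed the dynamic weighted generalized linear model (dWGLM) and applied it with both links. Their weights cancel the first term of a Taylor expansion in the treatment-free error, which gives approximate consistency. This leaves two questions. When can the remaining error be made negligible for every treatment-free function? And what does that cost in variance?

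We study these questions when patients can be grouped into $k$ strata of common history, with about $m$ patients per treatment in each. An unrestricted treatment-free function then consists of $k$ incidental parameters (Neyman and Scott, 1948). For the logit link, conditioning removes them even from matched pairs (Andersen, 1970), and exact double robustness is available with a retrospective treatment model (Tchetgen Tchetgen et al., 2010). For the probit link, pairs do not suffice (Chamberlain, 2010).

Work on the probit case has mostly appeared in the panel data literature. Bias corrections (Hahn and Newey, 2004) require $m$ to grow as a power of $k$. Bonhomme et al. (2024) weaken the requirement to $k=o(m^q)$ with estimating equations that are orthogonal to a fixed order $q$. Dhaene and Weidner (2023), building on Bonhomme (2012), use our model with a constant blip as their running example. They find numerically that the bias can be made very small, and leave open how it should be traded against variance. Beyhum et al. (2026) develop a related approach for average effects.

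We find the order of the stratum size needed for efficient estimation, jointly in $k$ and the effect size $\delta$. For the probit link with bounded parameters, there are three regimes.

| Effect size | Critical stratum size |
|---|---|
| $\delta\ge(\log\log k/\log k)^{1/4}$ | $\sqrt{\log k/\log\log k}$ |
| between these values | $\delta^{-2}$ |
| $\delta\le(\log k)^{-1/2}$ | $\log k$ |

Sufficiency of $\log k$ follows from unbiased estimation of an approximating polynomial, a familiar device (Lepski et al., 1999; Jiao et al., 2015). Our main contribution is to go below $\log k$ with no loss of efficiency, and to show that this requires an effect large enough to be visible within one stratum.

The construction uses Hörmander's $L^2$ estimate with a singular weight, in the tradition of Bombieri (1970). One of our lower bounds is a probit analogue of the inequality of Coman and Poletsky (2003) for polynomials on the exponential curve.

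The paper proceeds as follows. Section 2 gives the threshold, the balancing property, the estimator and the lower bounds. Section 3 treats observational and multi-stage data, and Section 4 concludes. Proofs are in the appendices.

## 2 Methodology

### 2.1 Notation and settings

Stratum $s=1,\dots,k$ has a tailoring vector $h_s$ of fixed dimension, with first coordinate $1$. It contains $n_{sa}$ patients on treatment $a\in\{0,1\}$, and $n=\sum_{s,a}n_{sa}$. We assume consistency, no interference and no unmeasured confounding within strata, and we condition on the assignments. The outcomes are independent and binary, with success probabilities

$$p_{sa}=\Phi(f_s+a\,\psi^\top h_s),\qquad |f_s|\le B.\tag{1}$$

Here $\Phi$ is the standard normal distribution function, $g=\Phi^{-1}$ is the link, and $B>0$ is fixed and known. The treatment-free values $f_s$ are otherwise arbitrary. The optimal rule treats when $\psi^\top h_s>0$.

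For a fixed $\Lambda$, we assume

$$m\le n_{sa}\le\Lambda m,\qquad |h_s|\le\Lambda,\qquad k^{-1}\sum_s h_sh_s^\top\succeq\Lambda^{-1}I.\tag{D}$$

Thus $n\asymp km$. Limits are taken as $k\to\infty$, and $m\ge1$ may depend on $k$. For given sequences $\delta=\delta_k\in[0,B/2]$ and $\varepsilon=\varepsilon_k\to0$, with $\varepsilon\ge 0$, define

$$\Theta=\Big\{\psi:\ \max_s|\psi^\top h_s|\le B,\quad \#\{s:|\psi^\top h_s|<\delta\}\le\varepsilon k\Big\}.$$

The blip may change sign, and a vanishing fraction of strata may lie on or near the decision boundary. Taking $\delta=0$ removes the second restriction.

Let $v(p)=p(1-p)g'(p)^2$. The Cramér–Rao bound for $\psi$, with $f_1,\dots,f_k$ unknown, is $\mathcal I^{-1}$, where

$$\mathcal I=\sum_s\omega_sh_sh_s^\top,\qquad \omega_s=\{v(p_{s0})/n_{s0}+v(p_{s1})/n_{s1}\}^{-1}.$$

The eigenvalues of $\mathcal I$ are of order $n$.

### 2.2 The stratum-size threshold

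Write $L=\log k$ and $m^*=\max\{\sqrt{L/\log L},\min(\delta^{-2},L)\}$.

**Theorem 1 (Threshold for efficient estimation).** *Assume (1) and (D).*

*(a) If $m/m^*\to\infty$, the estimator $\hat\psi$ of Section 2.4 satisfies*

$$\mathcal I^{1/2}(\hat\psi-\psi)\to N(0,I)$$

*in distribution, along every sequence of parameters in $\Theta\times[-B,B]^k$.*

*(b) If $m/m^*\to0$, there are numbers $c_k\to\infty$ such that, for large $k$, every estimator $\check\psi$ satisfies*

$$\sup_{\Theta\times[-B,B]^k}\mathbb P\big(\sqrt n\,|\check\psi-\psi|\ge c_k\big)\ge1/4 .$$

**Proof of Theorem 1:** See Appendices C and D.

In part (a), $\mathcal I$ may be replaced by its plug-in estimate, so Wald intervals are uniformly valid.

### 2.3 Balancing property

If a stratum has blip $\gamma$, the pair $(p_{s0},p_{s1})$ lies on the arc

$$\Gamma_\gamma=\{(\Phi(t),\Phi(t+\gamma)):|t|\le B\}.$$

The mean of any statistic computed from that stratum is a polynomial $P(p_{s0},p_{s1})$. Conversely, a polynomial $P(x,y)$ of degrees at most $n_{s0}$ and $n_{s1}$ has an unbiased estimator $\widehat P$. With success counts $Y_{s0},Y_{s1}$ and falling factorials $(\cdot)_i$, it replaces $x^iy^j$ by

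$$\frac{(Y_{s0})_i\,(Y_{s1})_j}{(n_{s0})_i\,(n_{s1})_j}.$$

An estimating function is therefore insensitive to $f_s$ when its polynomial nearly vanishes on $\Gamma_\gamma$.

The dWGLM weights give the case of degree one. Let $\pi$ be the propensity score, $t$ the working treatment-free value, and $\kappa_a=\Phi'(t+a\gamma)$. The signed weighted residual $(A-\pi)\kappa_{1-A}\{Y-\Phi(t+A\gamma)\}$ has mean

$$\pi(1-\pi)\big[\kappa_0\{p_{s1}-\Phi(t+\gamma)\}-\kappa_1\{p_{s0}-\Phi(t)\}\big],$$

which vanishes on a tangent line to the curve.

A polynomial of degree $N$ has of order $N^2$ coefficients, so it can have contact of order $N^2$ with the curve. Counting coefficients does not give an estimator, however. The resulting polynomial may have a negligible derivative across the curve, and then it carries almost no information about $\gamma$. The next theorem obtains the smallness that such contact would give while also prescribing the polynomial's shape near the arc.

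For $z=(x,y)\in\mathbb C^2$, put $w=y-\Phi(g(x)+\gamma)$. Let $U_\gamma(r)$ be the open $r$-neighbourhood of $\Gamma_\gamma$ in the maximum norm of $\mathbb C^2$.

**Theorem 2 (Polynomial balancing).** *For every sufficiently small $r>0$ there are $r'\in(0,r)$ and $C$, depending only on $B$ and $r$, with the following property. Let $0<|\gamma|\le2B$ and $R\ge C/|\gamma|$. Let $F$ be holomorphic on $U_\gamma(r)$ and real at real points, with $|F|\le|w|$. Then some real polynomial $P$ of total degree at most $CR^2$ satisfies*

$$|P|\le\exp(-\tfrac14R^4\log R)\quad\text{on }\Gamma_\gamma,\tag{2}$$

$$|P-F|\le e^{-R^2}+|w|\big(e^{C|w|^2/\gamma^2}-1\big)\quad\text{on }U_\gamma(r').\tag{3}$$

**Proof of Theorem 2:** See Appendices A and B.

Inequality (2) controls the bias, and (3) controls the variance. Sampling fluctuations have $|w|\asymp m^{-1/2}$. On that scale, the last term of (3) is negligible relative to $|w|$ when $m\gamma^2\to\infty$.

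### 2.4 The estimator

Define

$$W_s(x,y)=\Big\{\frac{m\,v(x)}{n_{s0}}+\frac{m\,v(y)}{n_{s1}}\Big\}^{-1},\qquad F_{s,\gamma}=W_s\cdot\{g(y)-g(x)-\gamma\}.$$

For $|\gamma|\le2B$, these functions are holomorphic and uniformly bounded in a fixed complex neighbourhood of the square $[\Phi(-3B),\Phi(3B)]^2$. Also $|F_{s,\gamma}|\le C|w|$ on $U_\gamma(r)$ for small $r$.

Truncating double Chebyshev series gives real polynomials $P^0_s$ and $P^1_s$ of total degree at most $N$. They approximate $W_s\cdot\{g(y)-g(x)\}$ and $W_s$ within $Ce^{-cN}$ on the closed $r_0$-neighbourhood of the square, for a fixed $r_0\in(0,1)$. Put $P^{\rm lin}_{s,\gamma}=P_s^0-\gamma P_s^1$. Below, $C_*$ and $C_{**}$ are sufficiently large constants.

- **Step 1:** Truncate the sample proportions $\hat p_{sa}$ to $[\Phi(-3B),\Phi(3B)]$, obtaining $\tilde p_{sa}$. Regress $g(\tilde p_{s1})-g(\tilde p_{s0})$ on $h_s$ by least squares to get a pilot $\tilde\psi$.
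- **Step 2:** If $m\ge C_*L$, set $N=\lfloor r_0^2m\rfloor$, $\eta=1/m$ and $P_{s,\gamma}=P^{\rm lin}_{s,\gamma}$.
- **Step 3:** If instead $m<C_*L$, set $R^2=C_{**}m^*$ and $\eta=(m\delta^2)^{-1}+\sqrt\varepsilon$. For $\delta/2\le|\gamma|\le2B$, let $P_{s,\gamma}$ be the polynomial that Theorem 2 gives for $F_{s,\gamma}$, after rescaling by a constant. For $|\gamma|<\delta/2$, set $P_{s,\gamma}=0$. Let $N=\lceil CR^2\rceil$ be the degree bound.
- **Step 4:** Form $\Psi(\theta)=\sum_sh_s\widehat P_{s,\theta^\top h_s}$. Let $\hat\psi$ minimize $|\Psi(\theta)|$ over the points of the cubic lattice of mesh $\eta/\sqrt n$ that satisfy $|\theta-\tilde\psi|\le m^{-1/2}$ and $\max_s|\theta^\top h_s|\le2B$. If there are none, set $\hat\psi=\tilde\psi$.
- **Step 5:** Recommend treatment when $\hat\psi^\top h>0$.

### 2.5 Lower bounds

There are two separate obstacles. Small strata fail to identify the blip. Weak effects force a large variance on any estimator with small bias.

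**Theorem 3 (Lower bounds).** *Assume (1), $n_{sa}\le\Lambda m$ and a constant blip. There are $c,C>0$, depending only on $B$ and $\Lambda$, for which the following holds in each of the cases*

*(a) $\gamma=B/2$ and $\Delta=\exp\{-Cm^2\log(2m)\}$;*

*(b) $0<\gamma\le c/\sqrt m$ and $\Delta=c\min\{(\gamma m\sqrt k)^{-1},(\gamma e^{-m})^C\}$.*

*Every estimator has error at least $\Delta/2$ with probability at least $1/4$, for some $f\in[-B,B]^k$ and some blip in $\{\gamma,\gamma+\Delta\}$.*

**Proof of Theorem 3:** See Appendix D.

## 3 Observational and Multi-stage Data

### 3.1 Single-stage decision with a high-dimensional confounder

Strata need not be large on average. Consider a discrete confounder with as many categories as there are patients, a setting studied for average effects by Zeng et al. (2024).

**Corollary 1.** *Let $n$ patients be i.i.d., with a covariate $X$ taking at most $n$ values. Suppose that $\mathbb P(Y=1\mid X,A)=\Phi(f(X)+A\psi)$, with $|f|\le B$ and $\delta\le|\psi|\le B$ for a fixed $\delta>0$. Let the unknown propensity score lie in $[\pi_*,1-\pi_*]$ for a fixed $\pi_*>0$. Then, uniformly over these distributions, $\psi$ can be estimated with error*

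$$O_P\big(n^{-1/2}\exp\{C\sqrt{\log n}\,\log\log n\}\big)=O_P(n^{-1/2+o(1)}).$$

### 3.2 Multi-stage decisions

Consider a sequentially randomized trial with i.i.d. patients, a fixed number of stages and discrete histories $H_j$. The assignment probabilities are known and lie in $[\pi_*,1-\pi_*]$. Suppose that the success probability given $H_j=h$ and $A_j=a$, under optimal later treatment, is $\Phi(f_j(h)+a\psi_j^\top h^\psi)$.

At stage $j$, retain each patient independently with probability

$$\prod_{l>j}\frac{\pi_*\,\mathbb I\{A_l=\hat a_l(H_l)\}}{\mathbb P(A_l\mid H_l)},$$

where the $\hat a_l$ are the rules already estimated. Group the retained patients into strata of common history, using only their values of $(H_j,A_j)$. Then apply Section 2.4 to their observed outcomes.

**Corollary 2.** *Suppose that $|f_j|\le B$, the tailoring vectors are bounded, and $\delta\le|\psi_j^\top h^\psi|\le B$ for all histories and a fixed $\delta>0$. Suppose that at each stage, with probability tending to one, the strata retained under the true optimal rules satisfy (D) with $k\to\infty$ and $m/m^*\to\infty$. Then $\mathcal I_j^{1/2}(\hat\psi_j-\psi_j)\to N(0,I)$ at every stage, where $\mathcal I_j$ is the information in the retained strata.*

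**Proof of Corollaries 1 and 2:** See Appendix E.

## 4 Conclusion and Discussion

In the stratified probit model with bounded parameters, the error left by first-order balancing can be removed at no first-order cost once $m/m^*\to\infty$. For effects of fixed size, the required $m$ grows more slowly than $\sqrt{\log k}$. It has the same order as the size below which Theorem 3(a) rules out root-$n$ accuracy through lack of identification alone. For weak effects, Theorem 3(b) shows that a trade-off between bias and variance is unavoidable, and the threshold rises through $\delta^{-2}$ to $\log k$.

We have found the order of the threshold but not its constant. Conditions (2) and (3) are convex in the coefficients of $P$, but we have not implemented the estimator and make no claim about moderate samples. We do not claim that the subpolynomial factor in Corollary 1 is sharp, or that Corollary 2 is efficient in the full multi-stage model. Appendix A is specific to the normal distribution, so other links, and tailoring variables that vary within strata, need separate arguments.

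## Appendix A: The Complex Probit Curve

Constants $c,C$ may change between lines. They never depend on $\gamma$, $R$, $m$ or $k$. In Appendices A and B, $0<|\gamma|\le2B$.

Let $S=1-\Phi$, so that $\Phi(t)=S(-t)$. The Mills ratio is

$$M(t)=S(t)/\Phi'(t)=\int_0^\infty e^{-ts-s^2/2}\,ds.$$

For $\operatorname{Re}t>0$ it equals $\mathbb E(t-iZ)^{-1}$, with $Z$ standard normal. Also $\operatorname{Re}M(iv)=\sqrt{\pi/2}\,e^{-v^2/2}$. Hence $\operatorname{Re}M>0$ on the closed right half-plane.

We use the expansion $M(t)=t^{-1}\{1+O(|t|^{-2})\}$, valid for $|\arg t|\le2\pi/3$ (Olver et al., 2010, §7.12). It gives

$$|\Phi'(t)|\asymp(1+|t|)|S(t)|\quad(\operatorname{Re}t\ge0),\qquad |\Phi'(t)|\asymp(1+|t|)|\Phi(t)|\quad(\operatorname{Re}t\le0).\tag{4}$$

For large $|t|$ in that sector, $S=e^{-\ell}$, where $\ell$ is holomorphic and

$$\ell(t)=t^2/2+\log(\sqrt{2\pi}\,t)+O(|t|^{-2}).\tag{5}$$

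Put $\ell_\gamma(t)=\ell(t+\gamma)-\ell(t)$. For large $|t|$ with $\operatorname{Re}t\ge-1$, Cauchy's estimates give

$$\ell_\gamma(t)=\gamma\{t+\gamma/2+O(|t|^{-1})\},\qquad \ell_\gamma'(t)=\gamma\{1+O(|t|^{-2})\}.\tag{6}$$

**Lemma 1 (No crossings on the real arc).** *If $t$ is real, $z$ is not real and $\Phi(z)=\Phi(t)$, then $\Phi'(z)\ne\Phi'(t)$ and $\Phi(z+\gamma)\ne\Phi(t+\gamma)$.*

*Proof.* Let $\lambda=1/M$ and $q(z)=\lambda(z)-z$. On the real line, $\lambda'=\lambda q$, the function $\lambda$ is convex, and $q$ is positive and decreasing (Sampford, 1953). For $z=u+iv$ with $u>0$, the Cauchy–Schwarz inequality gives

$$\operatorname{Re}\lambda(z)=u\,\mathbb E|z-iZ|^{-2}/|M(z)|^2\ge u.$$

So $\operatorname{Re}M$ and $\operatorname{Re}q$ are nonnegative harmonic functions on the right half-plane, even in $v$. Any such function $H$ satisfies

$$H(u+iv)\ge\theta H(u),\qquad\theta=u^2/(u^2+v^2).\tag{7}$$

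Indeed, in its Herglotz representation the average of the kernels $u/\{u^2+(v\pm y)^2\}$ is at least $u/(u^2+v^2+y^2)\ge\theta u/(u^2+y^2)$.

Now suppose that $S(z)=S(t)$ with $u\ge0$ and, by conjugation, $v>0$. We have $\operatorname{Im}M(z)<0$, because the sine transform of a positive decreasing integrable function is positive. Thus $\arg M(z)\in(-\pi/2,0)$. Since $\arg\Phi'(z)=-uv$ and $S(z)>0$, it follows that $uv\ge3\pi/2$.

Put $a=v^2/u^2$. By (7) for $\operatorname{Re}M$, and since $\log(1+a)\le\sqrt a$,

$$\int_t^u\lambda=\log\frac{|S(z)|}{S(u)}\ge\frac{v^2}2-\log(1+a)\ge\Big(\frac{3\pi}4-1\Big)\sqrt a>\frac a{1+a}=1-\theta.$$

Hence $u>t$, and

$$\lambda(u)-\lambda(t)=\int_t^u\lambda q>(1-\theta)q(u).$$

When $u$ and $t$ are both increased by $s\ge0$, the left side does not decrease and the right side does not increase. Applying (7) to $\operatorname{Re}q$ therefore gives

$$\operatorname{Re}\lambda(z+s)>\lambda(t+s)\qquad(s\ge0).$$

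At $s=0$ this shows that $\Phi'(z)\ne\Phi'(t)$. Integrating shows that $|S(z+s)|<S(t+s)$ for $s>0$.

By reflection, a coincidence with $u\le0$ has $u<t$ and unequal derivatives. So $\operatorname{Re}z$ always has the sign of $\operatorname{Re}z-t$. If both $(z,t)$ and $(z+\gamma,t+\gamma)$ were coincidences, $z$ and $z+\gamma$ would lie in the same half-plane, which we may take to be the right one. The last inequality, applied to the pair further to the left with $s=|\gamma|$, gives a contradiction. ∎

**Lemma 2 (Branches).** *There are a convex complex neighbourhood $\Omega$ of $\Phi([-B,B])$, bounded and bounded away from $0$ and $1$, and constants $j_0\ge2$ and $C_0$ with the following properties.*

*(i) The solutions of $\Phi(t)=x$, $x\in\Omega$, form holomorphic branches. These are the principal branch $g$, finitely many other bounded branches (level $1$), and four branches at each level $j\ge j_0$, for which $t(x)^2=\pm4\pi ij+O(\log j)$.*

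*(ii) For a non-principal branch, put $d(x)=\Phi(t(x)+\gamma)-\Phi(g(x)+\gamma)$. Call the branch near if its level is at most $J=C_0/\gamma^2$, and far otherwise. At near levels,*

$$|d|\asymp|\gamma|\sqrt j,\qquad\Big|\sum_{\text{level }j}d^{-2}\Big|\le C\gamma^{-2}\big(j^{-3/2}+|\gamma|j^{-1/2}\big).\tag{8}$$

*On far branches, $|d|\ge c\{1+|\Phi(t(x)+\gamma)|\}$.*

*Proof.* Start with a thin convex neighbourhood $\Omega$. A large solution with $\operatorname{Re}t\ge0$ satisfies $\ell(t)=-\log(1-x)\pm2\pi ij$ for a large integer $j$. By (5), $s=t^2/2$ lies in the disc $|s\mp2\pi ij|\le j$.

On that disc, $\ell(\sqrt{2s})-s$ is $O(\log j)$ with derivative $O(1/j)$. The contraction principle gives exactly one solution there, holomorphic in $x$. Reflection gives two more branches in the left half-plane.

The remaining solutions are bounded, and they form an open and closed subset of $\Phi^{-1}(\Omega)$. Since $\Phi'\ne0$, they form a finite covering of the simply connected set $\Omega$. This proves (i).

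For (ii), consider a large branch in the right half-plane; the left half-plane is symmetric. By (6),

$$1-\Phi(t+\gamma)=(1-x)e^{-\ell_\gamma(t)},\qquad|\operatorname{Re}\ell_\gamma(t)|\ge|\gamma t|/2.$$

If $C_0$ is large, then on far branches $\Phi(t+\gamma)$ is close to $1$ or to $\infty$. The principal value $\Phi(g(x)+\gamma)$ stays in a compact subset of $\mathbb C\setminus\{0,1\}$. This gives the far bound.

On near branches $|\gamma t|\le C$, and $d=(1-x)(1-e^{-\ell_\gamma(t)})+O(|\gamma|)$. For $j$ above a constant, this yields $|d|\asymp|\gamma t|$ and

$$d^{-2}=(1-x)^{-2}\gamma^{-2}(\pm4\pi ij)^{-1}\{1+O(|\gamma|\sqrt j+j^{-1/2})\}.$$

The leading terms for the two signs cancel, which proves (8) at these levels.

On each of the finitely many other branches, $d/\gamma$ extends continuously to $|\gamma|\le2B$. By Lemma 1 it has no zero with $x\in\Phi([-B,B])$. After shrinking $\Omega$ we have $|d|\asymp|\gamma|$, and (8) holds there too. ∎

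**Lemma 3 (Counting).** *Let $R\ge C/|\gamma|$ with $C$ large, and let $(x,y)\in\mathbb C^2$.*

*(i) The equation $\Phi(t)=x$ has $O(R^2)$ solutions with $|t|\le5R$.*

*(ii) It has $O(1)$ solutions with $R\le|t|\le2R$ and $|\Phi(t+\gamma)-y|\le e^{-9R^2}$.*

*Both bounds are uniform in $(x,y)$.*

*Proof.* One of $t_0=\pm1$ has $|\Phi(t_0)-x|\ge c(1+|x|)$. Since $|\Phi(t)|\le Ce^{|t|^2}$, Jensen's formula centred at $t_0$ gives (i).

For (ii), it suffices by symmetry to count solutions in the right half-plane. Fix one, $t$, and let $t'$ be any other. Since $|S(t+\gamma)|\ge e^{-3R^2}$, there is an integer $j$ with

$$\ell_\gamma(t')-\ell_\gamma(t)=2\pi ij+O(e^{-6R^2}).$$

By (6), $t'=t+ib+O(1/R)$, where $b=2\pi j/\gamma$. Also $\operatorname{Re}\ell(t')=\operatorname{Re}\ell(t)$, so (5) gives $\operatorname{Re}(t'^2-t^2)=O(1)$. Hence $b(b+2\operatorname{Im}t)=O(1)$. Thus $b$ is within a constant of $0$ or of $-2\operatorname{Im}t$, and only $O(1)$ integers $j$ occur.

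Two solutions $t',t''$ with the same $j$ are within $O(1/R)$ of each other. The derivative estimate in (6) then gives $|t'-t''|\le CRe^{-6R^2}$. So $\ell(t')-\ell(t'')$, a multiple of $2\pi i$, is zero. Since $\ell'=t'\{1+O(R^{-2})\}$ on the segment between the two points, $t'=t''$. ∎

## Appendix B: Proof of Theorem 2

We abbreviate plurisubharmonic to psh, and use Theorem 4.4.2 of Hörmander (1990) in the following form. If $\varphi$ is psh on $\mathbb C^2$ and $\alpha$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\alpha|^2e^{-\varphi}<\infty$, then $\bar\partial H=\alpha$ has a solution with

$$\int|H|^2e^{-\varphi}(1+|x|^2+|y|^2)^{-2}\le\int|\alpha|^2e^{-\varphi}.\tag{9}$$

Write $U=U_\gamma(r)$. Choose $r$ so small that on $U$ we have $x\in\Omega$, $|g(x)|\le B+1$, $|w|\le1$ and, on every far branch,

$$|y-\Phi(t(x)+\gamma)|\ge c\{1+|\Phi(t(x)+\gamma)|\}.\tag{10}$$

The condition $R\ge C/|\gamma|$ makes $R$ as large as we need. It also ensures that $|t(x)|\le R$ on near branches.

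**Step 1: A factor vanishing on the near branches.** Define

$$\Pi=\prod_{\text{near}}\{1-w/d(x)\}\,e^{w/d(x)}.$$

As in Lindelöf's theorem on canonical products, the cancellation in (8) gives

$$|\Pi|\le\exp(C|w|^2/\gamma^2)\qquad(x\in\Omega,\ w\in\mathbb C).\tag{11}$$

To verify this, put $\zeta=|w/\gamma|$ and choose $C'$ so that $|w/d|\le1/2$ at levels $j>C'\zeta^2$. A level $j\le C'\zeta^2$ contributes at most $C\zeta/\sqrt j$ to $\log|\Pi|$. A higher level contributes at most

$$C\zeta^2(j^{-3/2}+|\gamma|j^{-1/2})+C\zeta^3j^{-3/2}.$$

Each of the resulting sums over $j\le J$ is $O(\zeta^2)$, which proves (11).

Since $\Pi^2-1$ has a double zero at $w=0$, Schwarz's lemma for $\zeta\le1$ and (11) for $\zeta>1$ give

$$|\Pi^2-1|\le\exp(C|w|^2/\gamma^2)-1.\tag{12}$$

**Step 2: A global weight.** Take $E=C_1R^2$ so large that, for $|t|\le5R$, we have $\frac12\log(1+|\Phi(t+\gamma)|^2)<E$, and also $|\log|S(t)||<E$ when $\operatorname{Re}t\ge0$. On that disc, define

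$$\sigma(t,y)=\log|y-\Phi(t+\gamma)|-\tfrac12\log(1+|y|^2)-E<0.$$

Fix smooth nonnegative functions $\beta_1,\beta_2$ on $(0,\infty)$ such that:

- $\beta_1(s)=1-\log s$ for $s\le1$, and $\beta_1(s)=0$ for $s\ge2$;
- $\beta_2(s)=1$ for $s\le3$, and $\beta_2(s)=0$ for $s\ge4$.

With $C_2=2C_1+10$, put

$$D(t)=R^4\beta_1(|t|/R)+C_2R^2\beta_2(|t|/R),\qquad u(t,y)=\max\{\sigma(t,y),-D(t)\},$$

where $D(0)=\infty$. Then $u\le0$, and $u=0$ for $4R\le|t|\le5R$. Extend $u$ by zero to larger $|t|$.

Let $\vartheta$ be the $C^1$ convex function that vanishes on $(-\infty,-E]$ and has $\vartheta''=\mathbb I_{(-E,E)}$. The function

$$G(x)=\vartheta(\log|x|)+\vartheta(\log|1-x|)$$

is subharmonic and grows like $4E\log|x|$. We claim that, for a large constant $C_3$,

$$\varphi_0(x,y)=\sum_{t:\Phi(t)=x}u(t,y)+C_3R^2\log(1+|y|^2)+C_3G(x)$$

is psh on $\mathbb C^2$.

Fix $(x_0,y_0)$. Near this point, the sum runs over the local inverses $t(x)$ of $\Phi$ with $|t(x_0)|\le4R$. By Lemma 3(i) there are $O(R^2)$ of them. For each one, $\sigma(t(x),y)+\frac12\log(1+|y|^2)$ is psh.

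If $|t(x_0)|<R$, then $-D(t(x))$ is subharmonic near $x_0$. Otherwise, (4) and the choice of $E$ give, near $x_0$,

$$|t'(x)|^2=|\Phi'(t(x))|^{-2}\le CR^{-2}\,\nabla^2G(x),$$

where $\nabla^2$ is the Laplacian. Moreover, $\nabla^2D\le CR^2$ for $R\le|t|\le2R$, and $\nabla^2D\le C$ for $|t|>2R$.

Call a branch exceptional if $R\le|t(x_0)|\le2R$ and $\sigma\le-D$ at $(t(x_0),y_0)$. A branch with $\sigma>-D$ at that point has $u=\sigma$ nearby. It follows that

$$u(t(x),y)+\tfrac12\log(1+|y|^2)+aG(x)$$

is psh near $(x_0,y_0)$, with $a=C$ for exceptional branches and $a=C/R^2$ for all others.

An exceptional branch has $\sigma\le-C_2R^2$, and therefore

$$|y_0-\Phi(t(x_0)+\gamma)|\le2e^{2E-C_2R^2}\le e^{-9R^2}.$$

By Lemma 3(ii) there are only $O(1)$ such branches. The coefficients $a$ thus have a bounded sum, which proves the claim.

**Step 3: The weight near the arc.** Put $\tau=\{(B+1)/R\}^{R^4}$. We show that there is a number $c_R$, depending on $R$ and $\gamma$, such that

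$$\log|w\Pi|-CR^2\le\varphi_0-c_R\le\log\max(|w|,\tau)+CR^2\qquad\text{on }U.\tag{13}$$

The term of the principal branch lies between $\log|w|-E-C$ and $\log\max(|w|,\tau)$.

For a near branch of level $j$, put $a_j=\log(|\gamma|\sqrt j)-E$. Then $\sigma=a_j+\log|1-w/d|+O(1)$ and $-D\le-R^4\le a_j$. Hence

$$\log|1-w/d|-C\le u-a_j\le|w/d|+C.$$

There are $O(R^2)$ near branches, and $\sum_{\rm near}|w/d|\le C\sqrt J/|\gamma|\le CR^2$. So the sum of the $u-a_j$ lies between $\log|\Pi|-CR^2$ and $CR^2$.

For a far branch, (4) and (10) show that $\sigma(t(x),y)$ has bounded gradient on $U$, and that $\sigma\ge-E-C>-C_2R^2$. So $u=\sigma$ where $|t|\le3R$. Where $|t|\ge2R$, the gradient of $D(t(x))$ is at most $CR|t'(x)|\le C$. Each far term is therefore locally Lipschitz with a bounded constant, and only $O(R^2)$ far terms are not identically zero.

Any two points of $U$ are joined within $U$ by a path of bounded length. The sum of the far terms thus has oscillation $O(R^2)$ on $U$. So do the last two terms of $\varphi_0$. This proves (13).

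**Step 4: Localization.** There are $r'\in(0,r/4)$ and a psh function $\rho\le C\log(2+|z|)$ such that

$$\rho=0\ \text{ on }U_\gamma(2r'),\qquad\rho\ge1\ \text{ on }U\setminus U_\gamma(r/2).$$

Indeed, compact subsets of $\mathbb R^2$ are polynomially convex. So there are finitely many polynomials $Q_i$ with $\max_i|Q_i|<1$ on $\Gamma_\gamma$, and $\max_i|Q_i|>e$ wherever the distance to $\Gamma_\gamma$ lies in $[r/4,2r]$. Take $\rho=\log\max(1,\max_i|Q_i|)$. The same polynomials work for nearby $\gamma$. Compactness of $[-2B,2B]$ makes $r'$ and $C$ uniform.

**Step 5: The polynomial.** Let $\chi$ be a smooth cutoff with uniformly bounded gradient, supported in $U$ and equal to $1$ on $U_\gamma(r/2)$. Put

$$\varphi=3(\varphi_0-c_R)+C_4R^2\rho,\qquad\alpha=\bar\partial(\chi F\Pi^2)=F\Pi^2\bar\partial\chi.$$

By (11), (13) and $|F|\le|w|$,

$$\int|\alpha|^2e^{-\varphi}\le e^{(C-C_4)R^2}\int_U\frac{|\Pi|}{|w|}\le e^{(C'-C_4)R^2},$$

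where $C$ and $C'$ do not depend on $C_4$.

Let $H$ be the solution in (9), and set $P=\chi F\Pi^2-H$. This function is entire. Since $\varphi\le CR^2\log(2+|z|)$ up to an additive constant, $|P|^2(2+|z|)^{-CR^2}$ is integrable. Hence $P$ is a polynomial of degree $O(R^2)$.

On $U_\gamma(2r')$ the function $H$ is holomorphic. For $C_4$ large, (9) and the upper bound in (13) give

$$\int_{U_\gamma(2r')}|H|^2\max(|w|,\tau)^{-3}\le e^{-4R^2}.$$

The mean value inequality yields $|H|\le e^{-R^2}$ on $U_\gamma(r')$. Together with (12), this proves (3).

At a point $z_0=(x_0,y_0)$ of $\Gamma_\gamma$, use the coordinates $(x,w)$, whose Jacobian is one. Averaging over $\{|x-x_0|<c,\ |w|<\tau\}$ gives

$$|P(z_0)|^2=|H(z_0)|^2\le C\tau^{-2}\tau^3e^{-4R^2}\le\tau.$$

This proves (2) for large $R$. Finally, replacing $P(z)$ by $\{P(z)+\overline{P(\bar z)}\}/2$ makes the coefficients real and preserves both bounds. ∎

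## Appendix C: Proof of Theorem 1(a)

All estimates below are uniform over the parameters and over designs satisfying (D). Write $p_s=(p_{s0},p_{s1})$.

**A variance bound.** Let $P$ have total degree at most $m$ and Taylor coefficients $c_{ij}$ at $p_s$. The Hoeffding decomposition of $\widehat P$ gives

$$\operatorname{Var}\widehat P=\sum_{i+j\ge1}c_{ij}^2\,\frac{\{p_{s0}(1-p_{s0})\}^i\{p_{s1}(1-p_{s1})\}^j}{\binom{n_{s0}}i\binom{n_{s1}}j}.$$

By Cauchy's estimates and $\binom{n_{sa}}{i}\ge(m/i)^i$, for any $\varrho>0$ the terms with $i+j=l$ contribute at most

$$(l+1)\Big(\frac l{4m\varrho^2}\Big)^l\sup_{|z-p_s|\le\varrho}|P(z)|^2.\tag{14}$$

**Tuning parameters.** In Step 2, $|P_{s,\gamma}|\le Ce^{-cm}$ on $\Gamma_\gamma$.

Along any subsequence on which Step 3 is used, $m^*=o(m)$ and $m=O(L)$. Hence $m^*=o(L)$, so $m^*\ge\delta^{-2}$. It follows that

$$m\delta^2\to\infty,\qquad c/m\le\eta\to0,\qquad N=o(m),\qquad e^{CN}=k^{o(1)}.$$

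For large $C_{**}$, Theorem 2 applies to every $|\gamma|\in[\delta/2,2B]$, and $R^4\log R\ge4L$. Also $e^{-R^2}+e^{-cN}=o(m^{-2})$.

In both cases, therefore, $N\le r_0^2m$ and

$$\sup_{\Gamma_\gamma}|P_{s,\gamma}|=o(n^{-1/2}).\tag{15}$$

**The pilot.** Each $g(\tilde p_{sa})$ has bias and variance $O(1/m)$. So

$$\tilde\psi-\psi=O_P(m^{-1}+n^{-1/2})=o_P(m^{-1/2}).$$

With probability tending to one, every candidate in Step 4 lies in the deterministic set $\mathcal T$ of lattice points within $2m^{-1/2}$ of $\psi$.

For $\theta\in\mathcal T$, write $\gamma_s=\theta^\top h_s$. The point $z_s=(\Phi(f_s),\Phi(f_s+\gamma_s))$ lies on $\Gamma_{\gamma_s}$, and $|z_s-p_s|\le C|\theta-\psi|\le Cm^{-1/2}$.

**The correction.** Put $E_{s,\theta}=P_{s,\gamma_s}-P^{\rm lin}_{s,\gamma_s}$. This is zero in Step 2, so consider Step 3.

If $|\gamma_s|\ge\delta/2$, then (3) gives, for $1\le l\le N$,

$$\sup_{|z-p_s|\le\sqrt{l/m}}|E_{s,\theta}|\le o(m^{-2})+C\sqrt{l/m}\,(e^{Cl\eta}-1)\le C\eta\,m^{-1/2}(3/2)^l.\tag{16}$$

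Using (14) with $\varrho=\sqrt{l/m}$, we obtain

$$\operatorname{Var}\widehat E_{s,\theta}\le\frac{C\eta^2}m\sum_l(l+1)(9/16)^l\le\frac{C\eta^2}m.$$

If $|\gamma_s|<\delta/2$, then $|\psi^\top h_s|<\delta$ for large $k$. There are at most $\varepsilon k$ such strata. For them $E_{s,\theta}=-P^{\rm lin}_{s,\gamma_s}$, and (14) with $\varrho=r_0$ gives variance $O(1/m)$. Altogether,

$$\sum_s\operatorname{Var}\widehat E_{s,\theta}\le C\eta^2k^2/n.$$

Each $E_{s,\theta}$ is bounded by $e^{CN}$ on a polydisc of fixed radius. Its coefficients, and hence $|\widehat E_{s,\theta}|$, are at most $e^{C'N}=k^{o(1)}$. For fixed $a>0$ and large $k$, Bernstein's inequality gives

$$\mathbb P\Big\{\Big|\sum_sh_s(\widehat E_{s,\theta}-\mathbb E\widehat E_{s,\theta})\Big|>ak\big(n^{-1/2}+|\theta-\psi|\big)\Big\}\le Ce^{-ca^2(1+n|\theta-\psi|^2)/\eta^2}+Ce^{-k^{1/3}}.\tag{17}$$

The mesh is $\eta/\sqrt n$ and $|\mathcal T|\le k^C$. So these bounds sum to $o(1)$ over $\mathcal T$.

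**The mean.** Consider a stratum whose polynomial has not been set to zero. Cauchy's estimates, the Chebyshev error bound and (16) with a fixed large $l$ show that $P_{s,\gamma_s}-F_{s,\gamma_s}$ has gradient $o(1)$ on the segment from $z_s$ to $p_s$. Its value at $z_s$ is $o(n^{-1/2})$ by (15). Also

$$F_{s,\gamma_s}(p_s)=-(\omega_s/m)\,h_s^\top(\theta-\psi).$$

In each of the other strata, of which there are at most $\varepsilon k$, the difference $P_{s,\gamma_s}(p_s)-F_{s,\gamma_s}(p_s)$ is $O(|\theta-\psi|)$. Hence

$$m\,\mathbb E\Psi(\theta)=-\mathcal I(\theta-\psi)+o(\sqrt n+n|\theta-\psi|).\tag{18}$$

**The linear part.** By (14) with $\varrho=r_0$, the Hoeffding terms of order at least two in $\widehat P^{\rm lin}_{s,\psi^\top h_s}$ have total variance $O(m^{-2})$. Its first-order coefficients are within $o(1)$ of those of $F_{s,\psi^\top h_s}$. Thus $m\sum_sh_s\widehat P^{\rm lin}_{s,\psi^\top h_s}$, after centring, equals $Z+o_P(\sqrt n)$, where

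$$Z=\sum_s\omega_sh_s\{g'(p_{s1})(\hat p_{s1}-p_{s1})-g'(p_{s0})(\hat p_{s0}-p_{s0})\}$$

is the efficient score. Replacing $\psi$ by $\theta$ changes the centred sum by

$$-m\sum_s(\widehat P^1_s-\mathbb E\widehat P^1_s)h_sh_s^\top(\theta-\psi)=O_P(\sqrt n)\,|\theta-\psi|.$$

**Conclusion.** Combining this with (17) and (18), uniformly on $\mathcal T$,

$$m\Psi(\theta)=Z-\mathcal I(\theta-\psi)+o_P(\sqrt n+n|\theta-\psi|).$$

The lattice point nearest to $\psi+\mathcal I^{-1}Z$ is a candidate with probability tending to one, and $m\Psi=o_P(\sqrt n)$ there. The minimizer does at least as well. The expansion then gives first $\hat\psi-\psi=O_P(n^{-1/2})$, and next

$$\hat\psi-\psi=\mathcal I^{-1}Z+o_P(n^{-1/2}).$$

The vector $Z$ is a sum of $n$ independent, centred, uniformly bounded terms, and its covariance is $\mathcal I$. The central limit theorem completes the proof. Replacing $p_{sa}$ by $\tilde p_{sa}$ changes $\mathcal I$ by $O_P(nm^{-1/2})=o_P(n)$, which justifies the plug-in estimate. ∎

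## Appendix D: Proofs of Theorem 3 and Theorem 1(b)

Extra observations can be ignored, so we may take every $n_{sa}$ equal to $\bar m=\lfloor\Lambda m\rfloor$. The success counts are sufficient.

Let $\mathcal V$ be the space of real polynomials of degree at most $\bar m$ in each variable, and let $\|P\|$ be the largest absolute coefficient. The map $P\mapsto\widehat P$ is a bijection from $\mathcal V$ onto the functions of one stratum's counts.

Write $T_\gamma P(t)=P(\Phi(t),\Phi(t+\gamma))$. Let $\mu$ be the uniform distribution on $[-B,B]$, and let $\|\cdot\|_1$ be the norm of $L^1(\mu)$. Let $Q_{\gamma,\nu}$ be the law of the counts when the blip is $\gamma$ and $f_s\sim\nu$, and put $Q=Q_{\gamma,\mu}$.

**Reduction to an inequality.** It suffices to prove, for all $P\in\mathcal V$, that

$$\Big|\int(T_{\gamma+\Delta}P-T_\gamma P)\,d\mu\Big|\le\frac12\|T_\gamma P\|_1+\frac1{2\sqrt k}\operatorname{sd}_Q(\widehat P).\tag{19}$$

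Indeed, the Hahn–Banach theorem then writes the integral as $\int q\,T_\gamma P\,d\mu+\mathbb E_Q(\xi\widehat P)$, with $|q|\le1/2$, $\mathbb E_Q\xi=0$ and $\mathbb E_Q\xi^2\le1/(4k)$. Taking $P=1$ shows that $\nu=(1+q)\mu$ is a probability measure. We have

$$Q_{\gamma+\Delta,\mu}-Q_{\gamma,\nu}=\xi Q,\qquad Q_{\gamma,\nu}\ge Q/2.$$

So the $\chi^2$ divergence of the first law from the second is at most $1/(2k)$. Draw the $f_s$ independently from $\mu$ under one hypothesis and from $\nu$ under the other. The laws of the full data have Kullback–Leibler divergence at most $1/2$, and hence total variation distance at most $1/2$. The two-point testing bound gives the conclusion of Theorem 3.

**Propagation of smallness.** For complex $t$ and complex $|\gamma|\le2B$,

$$|T_\gamma P(t)|\le\|P\|\exp\{Cm(1+|t|^2)\}.$$

The first two derivatives in $t$ and $\gamma$ are therefore at most $e^{Cm}\|P\|$ for real $|t|,|\gamma|\le B$. The Lipschitz bound in $t$ gives

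$$\sup_{[-B,B]}|T_\gamma P|^2\le e^{Cm}\|P\|\,\|T_\gamma P\|_1.$$

Apply Hadamard's three-circles theorem to $\zeta\mapsto T_\gamma P(B(\zeta+\zeta^{-1})/2)$, with radii $1$, $CR$ and $2CR$. For $R\ge2$, this yields

$$\sup_{|t|\le2R}|T_\gamma P|\le e^{CmR^2}\|P\|^{1-\theta}\|T_\gamma P\|_1^{\theta},\qquad0<\theta<1,\quad\theta\asymp1/\log R.\tag{20}$$

**Case (a).** Let $\|P\|=1$. By interpolation in $x$, there is $x\in\Phi([-B,B])$ such that $P(x,\cdot)$ has a coefficient of size at least $e^{-Cm}$.

Take $R=C\sqrt m$ with $C$ large. By Lemma 2(i), the equation $\Phi(t)=x$ has at least $cR^2$ solutions with $R\le|t|\le2R$. By Lemma 3(ii), we can greedily select $\bar m+1$ of them whose values $\Phi(t+\gamma)$ are at least $e^{-9R^2}$ apart. These values are bounded by $e^{CR^2}$.

Lagrange interpolation in $y$ shows that $|T_\gamma P(t)|\ge e^{-Cm^2}$ at one of the selected points. By (20) and homogeneity,

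$$\|T_\gamma P\|_1\ge\exp\{-Cm^2\log(2m)\}\,\|P\|\qquad(P\in\mathcal V).$$

The left side of (19) is at most $\Delta e^{Cm}\|P\|$. So (19) holds when the constant in the definition of $\Delta$ is large enough.

**Case (b).** Let $\|\widehat P\|_{(t)}$ be the $L^2$ norm of $\widehat P$ when the blip is $\gamma$ and $f_s=t$. Let $\|\widehat P\|_Q$ be its $L^2(Q)$ norm. Every pair of counts has probability at least $e^{-Cm}$, so $\|P\|\le e^{Cm}\|\widehat P\|_Q$.

Fix $t\in[-B,B]$, and put $x=\Phi(t)$ and $y_0=\Phi(t+\gamma)$. For complex $y$ with $|y-y_0|\le m^{-1/2}$, the Cauchy–Schwarz inequality applied to the formal likelihood ratio gives

$$|P(x,y)|\le\|\widehat P\|_{(t)}\Big\{1+\frac{|y-y_0|^2}{y_0(1-y_0)}\Big\}^{\bar m/2}\le C\|\widehat P\|_{(t)}.$$

Hence $|\partial_y^2P|\le Cm\|\widehat P\|_{(t)}$ on the disc of half that radius.

Fix one non-principal branch $t_1(x)$. By Lemma 2, $|\Phi(t_1(x)+\gamma)-y_0|\asymp\gamma$. This second point lies in the smaller disc, because $\gamma\le c/\sqrt m$. Taylor's formula between the two points gives

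$$|\partial_yP(x,y_0)|\le C\gamma m\|\widehat P\|_{(t)}+C\gamma^{-1}\{|T_\gamma P(t)|+|T_\gamma P(t_1(x))|\}.$$

By (20) with a fixed $R$, followed by Young's inequality, the expression in braces is at most

$$\gamma^2\|\widehat P\|_Q+(e^m/\gamma)^C\|T_\gamma P\|_1.$$

Integrate over $t$ and expand to first order in $\Delta$. The left side of (19) is at most

$$(C\Delta\gamma m+\Delta^2e^{Cm})\|\widehat P\|_Q+\Delta(e^m/\gamma)^C\|T_\gamma P\|_1.$$

For the stated $\Delta$, with suitable constants, the two coefficients are at most $1/(4\sqrt k)$ and $1/4$. Since $\|\widehat P\|_Q\le\operatorname{sd}_Q(\widehat P)+\|T_\gamma P\|_1$, inequality (19) follows. ∎

**Proof of Theorem 1(b).** Constant blips in $[\delta,B]$ belong to $\Theta$. Split the sequence according to which term attains the maximum in $m^*$.

If $m^*=\sqrt{L/\log L}$, then $m^2\log(2m)=o(L)$. Theorem 3(a) gives $\Delta=k^{-o(1)}$, so $\sqrt n\,\Delta\to\infty$.

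Otherwise, take $\gamma=(m^*)^{-1/2}=\max(\delta,L^{-1/2})$. Then $m\gamma^2\to0$ and $m=o(L)$, so $(\gamma e^{-m})^C=k^{-o(1)}$. Theorem 3(b) gives

$$\sqrt n\,\Delta\ge c\min\{(\gamma\sqrt m)^{-1},\,k^{1/2-o(1)}\}\to\infty.$$

In both cases $\gamma$ and $\gamma+\Delta$ lie in $[\delta,B]$, and we take $c_k=\sqrt n\,\Delta/2$. ∎

## Appendix E: Proofs of the Corollaries

**Corollary 1.** Put $m=\lceil\sqrt{\log n}\rceil$. Without using the outcomes, form as many disjoint sets as possible of $m$ treated and $m$ untreated patients with a common value of $X$. Let $k\le n$ be their number.

Categories of probability at least $1/(2n)$ have total mass at least $1/2$. For the analysis only, split them by auxiliary randomization into at least $n/2$ cells, each of probability between $1/(2n)$ and $1/n$. A given cell contains exactly $m$ patients on each treatment with probability at least

$$\frac{(n-2m)^{2m}}{(m!)^2}\Big(\frac{\pi_*}{2n}\Big)^{2m}(1-1/n)^n\ge e^{-Cm\log m}.$$

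Changing one patient changes the number of such cells by at most two. By the Efron–Stein inequality, that number has variance $O(n)$. Hence $k\ge ne^{-Cm\log m}/4$ with probability tending to one.

On this event $m/m^*\to\infty$. Conditionally on covariates and treatments, Theorem 1(a) gives error $O_P((km)^{-1/2})$, which is the stated rate. ∎

**Corollary 2.** First use the true optimal rules for retention at stage $j$, and suppose that $l$ stages follow it. By sequential randomization, the retention probability given $(H_j,A_j)$ is $\pi_*^{\,l}$. The probability of retention together with success is $\pi_*^{\,l}\,\Phi(f_j(H_j)+A_j\psi_j^\top H_j^\psi)$.

Conditionally on the stage-$j$ histories, treatments and retention indicators, the retained outcomes therefore follow (1). Theorem 1(a) applies to them.

A consistent estimate of $\psi_j$ gives the optimal stage-$j$ rule at every history with probability tending to one, because the blips are bounded away from zero. By backward induction, the actual estimators coincide with those based on the true rules with probability tending to one. ∎
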